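# Learning Sparse Rewards from a Nearly Minimal Number of Scored Trajectories

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward function can be learned from the scores a judge assigns to complete trajectories, but plain regression needs one score per identifiable parameter. We determine, up to polylogarithmic factors, how many scores are needed when few transitions carry reward and the learner chooses the trajectories. We assume that the learner knows the transition graph of an episodic MDP, may present any feasible trajectory, and receives exact scores. Suppose there are $n$ transitions, at most $s$ of them carry reward, and $C$ trajectories are needed to cover them all. We give an adaptive, randomized, polynomial-time learner that recovers the return of every trajectory from $O(C\log^3 n+s\log^2 n)$ scores. On every such MDP, $\Omega(C+s)$ scores are necessary, provided $s$ does not exceed the number of identifiable parameters. No mixing or incoherence condition is required. For finite-horizon MDPs with time-indexed rewards, we also show that a non-adaptive learner can need $\Omega(sC)$ scores, and that $O(sC\log^2 n)$ adaptive scores give approximate recovery under bounded scoring noise.

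## Introduction

It is often easier to judge a performance than to give one. Distance Minimization IRL (DM-IRL) exploits this by regressing a reward function on the scores an expert gives to whole trajectories (El Asri, Laroche, and Pietquin 2013). Each score costs expert time, so the central question is how few will do.

Burchfiel, Tomasi, and Parr (2016) consider two ways of saving scores. One is to assume a sparse reward and use LASSO, which they support with experiments. The other is to let the learner create informative trajectories. There they prove a negative result: it is strongly NP-hard to find a deterministic stationary policy with prescribed feature expectations. It remains to ask whether an efficient learner can provably benefit from sparsity, and by how much.

Standard compressed sensing does not answer this. A measurement must be a walk from the start to the terminal state, so its coordinates cannot be chosen independently. Moreover, many different rewards give the same return on every trajectory, so the support of the reward is not even identifiable.

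We answer the question for tabular rewards, with one parameter per transition. The learner knows the transition graph, may present any feasible trajectory, and receives exact scores. Let $s$ be the number of rewarded transitions, and let the *width* $C$ be the least number of trajectories that cover all transitions. For $s$ up to the number of identifiable parameters, we prove:

> On every transition graph, the optimal number of adaptively chosen scores is $C+s$ up to polylogarithmic factors, and a polynomial-time learner attains it (Theorems 3 and 4).

The graph may have cycles, and the rewards may be discounted and of either sign. The proof combines two results. Theorem 1 gives a learner that mispredicts only $O(s\log n)$ scores on any sequence of demonstrations, if it may request a few additional scores. Theorem 2 constructs $O(C\log^2 n)$ easily tested families of trajectories that together determine all returns. We then treat non-adaptive designs and noisy scores in the finite-horizon case.

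## Related Work

Learning from trajectory-level feedback is usually analyzed as a linear estimation problem (Awerbuch and Kleinberg 2008; Efroni, Merlis, and Mannor 2021). Optimal designs and volumetric spanners select well-conditioned measurements for such problems (Lattimore, Szepesvári, and Weisz 2020; Bhaskara, Mahabadi, and Vakilian 2023). They use at least as many measurements as there are identifiable parameters.

The closest work on sparse recovery concerns measurements along walks in a graph. Xu, Mallada, and Tang (2011) recover sparse edge weights from $O(s\log n)$ random walks on sufficiently well-connected undirected graphs. Cheraghchi et al. (2012) give group-testing bounds that depend on the mixing time. Such conditions fail for MDPs with irreversible actions. Kelner et al. (2021) handle ill-conditioned sparse regression when Gaussian covariates have a dependency graph of small treewidth. We know of no earlier bound that is nearly optimal on every directed graph.

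We borrow three ideas. Locating an error by binary search over hybrid inputs is familiar from attribute-efficient learning (Blum, Hellerstein, and Littlestone 1995). Keeping a graph sparse by refusing short cycles is the greedy spanner argument (Althöfer et al. 1993). Rewriting a reward in terms of advantages is potential shaping (Ng, Harada, and Russell 1999). Table 1 compares our setting with that of DM-IRL.

**Table 1: Comparison of Approaches to Limited Trajectories**

| | DM-IRL with LASSO | Theorem 3 |
|---|---|---|
| Reward is sparse in | arbitrary features | transitions |
| Trajectories | given | chosen adaptively |
| Scores | may be noisy | exact |
| Number of scores | assessed empirically | $O(C\log^3 n+s\log^2 n)$ |

## Method

We describe an episodic MDP by its transition graph $G$, a directed multigraph with $n\ge2$ edges. The start vertex $o$ has no incoming edge, and the terminal vertex $z$ has no outgoing edge. A *trajectory* is a walk from $o$ to $z$. Every vertex and edge lies on some trajectory. The *width* $C$ is the least number of trajectories that together use every edge.

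Each edge has duration 0 or 1, and $|p|$ denotes the total duration of a walk $p$. Edges of duration 0 let us model chance outcomes and multiple start or terminal states. They also model state rewards without loss of sparsity: split each state in two and put its reward on the connecting edge.

Fix a rational discount factor $\gamma\in(0,1]$. The *return* of a walk under a reward $\mathbf w\in\mathbb R^n$ is

$$f_{\mathbf w}(e_1\cdots e_L)=\sum_{j=1}^L\gamma^{|e_1\cdots e_{j-1}|}\,w_{e_j}.$$

Thus $f_{\mathbf w}(pp')=f_{\mathbf w}(p)+\gamma^{|p|}f_{\mathbf w}(p')$. The judge's reward $\mathbf w$ has at most $s\ge1$ nonzero entries, and we write $f=f_{\mathbf w}$. The learner knows $G$ and $\gamma$ and may request the score $f(\tau)$ of any trajectory $\tau$. In a stochastic MDP, this means presenting a trajectory constructed from the model.

Two rewards are *equivalent* if their returns agree on all trajectories. The learner succeeds if it outputs a reward equivalent to $\mathbf w$. Such a reward gives every terminating policy its true value, under any transition probabilities supported on $G$. The number $d$ of *identifiable parameters* is the dimension of $\mathbb R^n$ modulo equivalence. Running times count exact arithmetic operations on scores at unit cost.

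A finite-horizon MDP with time-indexed rewards is the case in which $G$ is acyclic and $\gamma=1$, since the discount can be absorbed into the reward.

Even in this case, $L_1$ minimization need not single out the right returns. Take a chain of $H$ pairs of parallel edges, with reward 1 on both edges of the first pair and 0 elsewhere. Then $s=C=2$, every trajectory scores 1, and every equivalent reward has $L_1$ norm at least 2. Given any set of fewer than $H$ trajectories, there is a small $\boldsymbol\zeta\ne0$ such that rewards $1/H\pm\zeta_j$ on the $j$th pair fit all their scores. This reward has norm 2 and is not equivalent to the truth. Hence some reward of minimum $L_1$ norm that fits the scores is wrong.

### Learning from Few Mistakes

We first suppose that someone else supplies the trajectories on which the current estimate errs. A *counterexample* to an estimate $\hat{\mathbf w}$ is a scored trajectory $\tau$ with $f_{\hat{\mathbf w}}(\tau)\ne f(\tau)$.

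**Theorem 1.** *With exact scores, there is a deterministic polynomial-time learner that maintains an estimate $\hat{\mathbf w}$ and revises it after each counterexample. However the counterexamples are chosen, there are at most $s(1+2\log_{3/2}n)$ of them. If each has at most $L$ edges, the learner requests $O(s\log n\log(nL))$ additional scores in total. It need not know $s$.*

The proof uses two elementary facts about graphs.

**Lemma 1.** *(a) A tree with $m\ge2$ edges splits into two edge-disjoint subtrees with at most $2m/3$ edges each. (b) A loopless multigraph with $m$ vertices and at least $2m$ edges has a subgraph with more edges than vertices and at most $4\log_2m+6$ edges.*

**Proof:** (a) Each branch at a centroid has at most $\lfloor(m+1)/2\rfloor\le2m/3$ edges. If some branch has at least $m/3$ edges, take it as one part. Otherwise, collect branches until their total first reaches $m/3$.

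(b) Repeatedly delete vertices of degree at most 2. Deleting every vertex this way would account for at most $2(m-1)$ edges, so a nonempty subgraph of minimum degree at least 3 remains. Grow a breadth-first tree in it, and let $m_i$ count the vertices of depth at most $i$. If at most one non-tree edge touches these vertices, summing their degrees gives

$$3m_i\le2(m_i-1)+(m_{i+1}-m_i)+2,$$

so $m_{i+1}\ge2m_i$. This cannot hold for all $i\le\lfloor\log_2m\rfloor$. Hence there are two non-tree edges whose endpoints have depth at most $\log_2m+1$. Take these two edges and the tree paths from their endpoints to the root. $\square$

**Proof of Theorem 1:** Fix a spanning tree $T^+$ directed away from $o$ and a spanning tree $T^-$ directed toward $z$. They give each vertex $v$ a path $\mathrm{pre}(v)$ from $o$ and a path $\mathrm{suf}(v)$ to $z$. The *probe* of an edge $e=(u,v)$ is the trajectory $\tau_e=\mathrm{pre}(u)\,e\,\mathrm{suf}(v)$. Its score is

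$$q_e=\alpha(u)+\gamma^{|\mathrm{pre}(u)|}w_e+\gamma^{|\tau_e|}\beta(v), \tag{1}$$

where $\alpha(u)=f(\mathrm{pre}(u))$ and $\beta(v)=\gamma^{-|\mathrm{suf}(v)|}f(\mathrm{suf}(v))$. The function $\alpha$ does not change across an unrewarded edge of $T^+$, and $\beta$ does not change across an unrewarded edge of $T^-$. We identify each probe with its edge.

*1) Pieces.* The learner partitions the edges of each tree into subtrees, called *pieces*. Initially each tree is one piece. In $T^+$, a vertex $u\ne o$ belongs to the piece containing the last edge of $\mathrm{pre}(u)$. In $T^-$, a vertex $v\ne z$ belongs to the piece containing the first edge of $\mathrm{suf}(v)$. The root of each tree belongs to an extra piece with no edges.

Call a piece of $T^+$ *clean* if $\alpha$ is constant on the vertices belonging to it. Define clean pieces of $T^-$ likewise, using $\beta$. A piece that is not clean has at least two edges and contains a rewarded edge.

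Give each probe $e=(u,v)$ a row vector $\mathbf r_e$ indexed by the pieces. It has entry 1 at the $T^+$-piece of $u$, entry $\gamma^{|\tau_e|}$ at the $T^-$-piece of $v$, and zeros elsewhere. We view these rows as edges of a bipartite multigraph on the pieces.

*2) Prediction.* Each probe is *unscored*, an *anchor*, or *retired*. Anchors and retired probes have been scored, and for them we set $\hat q_e=q_e$. Initially all probes are unscored. Put

$$R=\lceil4\log_2(2n+2)\rceil+6,\qquad \ell=4R+3.$$

Consider each unscored probe $e$ in turn. In the graph of anchors, run a breadth-first search to depth $R$ from the two endpoints of $\mathbf r_e$. Let $N(e)$ be the set of anchors with both endpoints reached. If $\mathbf r_e$ is outside the span of their rows, score $e$ and make it an anchor. Otherwise, write

$$\mathbf r_e=\sum_j\lambda_j\mathbf r_{e_j}\quad\text{and predict}\quad \hat q_e=\sum_j\lambda_jq_{e_j}. \tag{2}$$

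We can find such a relation using at most $4R+2$ anchors. The rows of the search forest are independent, and they number two fewer than the vertices reached. At most two further anchors therefore complete a basis for the span of $N(e)$. Expand $\mathbf r_e$ in this basis. In the resulting relation, no vertex is touched by exactly one row with nonzero coefficient. So every forest edge used lies on a path from a root to an endpoint of a further anchor, and there are at most four such paths.

The *witness set* $W(e)$ consists of $e$ and the anchors used in (2). It has at most $\ell$ members.

The anchors never contain a dependent set of at most $R$ rows. If adding $e$ created one, a minimal such set would contain $e$ and be connected. Its other members would then lie in $N(e)$ and span $\mathbf r_e$, so $e$ would not have been added. Retiring anchors preserves the property. So does splitting pieces, because the old rows are images of the new rows under a single linear map.

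There are at most $2n+2$ pieces, and the rows of a subgraph with more edges than vertices are dependent. Lemma 1(b) therefore gives, at all times,

$$\#\text{anchors}<2\cdot\#\text{pieces}. \tag{3}$$

*3) The estimate.* Let $e(u)$ be the first edge of $\mathrm{suf}(u)$. For $e=(u,v)$, define

$$\hat w_e=\begin{cases}\hat q_e&\text{if }u=o,\\ \gamma^{-|\mathrm{pre}(u)|}\,(\hat q_e-\hat q_{e(u)})&\text{otherwise.}\end{cases} \tag{4}$$

Define $\mathbf w'$ by the same formula with $q$ in place of $\hat q$. Set $U(o)=0$ and $U(v)=f(\mathrm{suf}(v))$ for $v\ne o$. Then $w'_e=w_e+\gamma^{|e|}U(v)-U(u)$. Since $U(o)=U(z)=0$, telescoping shows that $\mathbf w'$ is equivalent to $\mathbf w$. Both $\mathbf w'$ and $\hat{\mathbf w}$ vanish on the edges of $T^-$ that do not leave $o$.

*4) Locating an error.* Let $e_1\cdots e_L$ be a counterexample. For $j\ge1$, form the hybrid trajectory that follows $e_1\cdots e_j$ and then follows $T^-$. Let $E_j$ be its true return minus its estimated return, and put $E_0=0$. Then

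$$E_j-E_{j-1}=\gamma^{|e_1\cdots e_{j-1}|}\,(w'_{e_j}-\hat w_{e_j}). \tag{5}$$

Since $E_L\ne0$, binary search with at most $\lceil\log_2L\rceil$ scores finds $j$ with $E_{j-1}=0$ and $E_j\ne0$. At most two probes enter formula (4) for $e_j$, and at least one of them is mispredicted.

*5) Correction.* Let $W$ be the union of the witness sets of whichever of these probes are unscored. Split, by Lemma 1(a), every piece that has at least two edges and is touched by a row of $W$. Retire all members of $W$, scoring them if necessary. Then repeat steps 2 and 3.

*6) Counting.* Suppose all edges in a witness set are unrewarded and all pieces touched by its rows are clean. Let $\mathbf y$ list the constant values of $\alpha$ and $\beta$ on those pieces. By (1), $q_{e'}=\mathbf r_{e'}\cdot\mathbf y$ for every member $e'$, so prediction (2) is correct.

Each correction therefore retires the probe of a rewarded edge or splits a piece containing a rewarded edge. A rewarded edge is retired at most once, and its piece in each tree is split at most $\log_{3/2}n$ times. This proves the bound on counterexamples.

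Each correction retires at most $2\ell$ probes and adds at most $4\ell$ pieces. By (3), the number of scored probes is $O(s\log^2n)$. Adding the binary searches gives the stated total. $\square$

### Constructing Informative Trajectories

The learner must now find its own counterexamples. Checking an estimate from scratch can cost about $C$ scores, and doing so after every correction would cost about $sC$. We avoid this by dividing the check into cheap parts, each of which has to be passed only once.

A *necklace* is a sequence of pairs of walks $(p_1,p'_1),\dots,(p_t,p'_t)$. The two walks of each pair have the same endpoints, and $p_1\cdots p_t$ is a trajectory. Choosing one walk from each pair gives a *trajectory of the necklace*. The *basic trajectories* are $p_1\cdots p_t$ and the $t$ trajectories obtained from it by switching one choice. For a reward $\mathbf h$, let $\Delta_j(\mathbf h)$ be the change in return caused by the $j$th switch.

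**Lemma 2.** *If $f_{\mathbf h}$ vanishes on the basic trajectories of a necklace, it vanishes on all its trajectories. Otherwise it is nonzero with probability at least $1/2$ when the choices are made uniformly at random.*

**Proof:** Suppose $\Delta_i(\mathbf h)=0$ for all $i>j$. By backward induction, the return of the portion after pair $j$ does not depend on the choices made there. If all $\Delta_i$ vanish, the return is therefore constant on the necklace, and both claims follow. Otherwise, take the last $j$ with $\Delta_j(\mathbf h)\ne0$. Switching choice $j$ changes the return whatever the other choices are, so at most half of the returns are zero. $\square$

**Theorem 2.** *For every $G$ and $\gamma$, one can construct in polynomial time $O(C\log^2n)$ necklaces such that any reward whose return vanishes on all of them has zero return on every trajectory. Their trajectories have $O(n^2)$ edges.*

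**Proof:** *1) Removing cycles.* Choose a root in each strongly connected component of $G$. For each vertex $v$, let $\rho(v)$ be the root of its component. Fix shortest paths $\mathrm{out}(v)$ from $\rho(v)$ to $v$ and $\mathrm{in}(v)$ from $v$ to $\rho(v)$. For a vertex $v$ and an edge $e=(u,v)$, put

$$\bar v=\mathrm{out}(v)\,\mathrm{in}(v),\qquad \bar e=\mathrm{out}(u)\,e\,\mathrm{in}(v).$$

We build an acyclic graph $G'$ whose arcs are labeled by walks of $G$.

- Replace each component by a chain of pairs of parallel arcs, with one pair for each of its vertices $v$ and each of its internal edges $e$. One arc of the pair is labeled $\bar v$ or $\bar e$, and the other is labeled by the empty walk.
- For each edge $e$ between components, add an arc labeled $\bar e$ from the end of the first chain to the beginning of the second.
- Reduce all out-degrees to at most two by inserting binary trees of arcs with empty labels.

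The graph $G'$ has $m=O(n)$ arcs. Each source-to-sink path spells a trajectory with $O(n^2)$ edges. The arcs can be covered by $2C$ paths: follow each covering trajectory of $G$ through its components twice, once taking all the loops and once taking none.

Say that a reward $\mathbf h$ is *flat* at a node of $G'$ if all paths from that node to the sink have the same return. Suppose $f_{\mathbf h}$ vanishes on all source-to-sink paths. Since $\gamma>0$, the reward is flat at every node. Because of the empty arcs, the common return is the same at all nodes of a chain. Call it $V(\rho)$, where $\rho$ is the component's root, and set

$$V(v)=f_{\mathbf h}(\mathrm{in}(v))+\gamma^{|\mathrm{in}(v)|}V(\rho(v)).$$

For $e=(u,v)$, flatness at the tails of the arcs labeled $\bar u$ and $\bar e$ gives

$$\begin{aligned}V(\rho(u))&=f_{\mathbf h}(\mathrm{out}(u))+\gamma^{|\mathrm{out}(u)|}\,V(u),\\ V(\rho(u))&=f_{\mathbf h}(\mathrm{out}(u))+\gamma^{|\mathrm{out}(u)|}\big(h_e+\gamma^{|e|}V(v)\big).\end{aligned}$$

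Hence $h_e=V(u)-\gamma^{|e|}V(v)$ for every edge. Since $V(o)=V(z)=0$, the return vanishes on every trajectory of $G$. It therefore suffices to work with paths of $G'$.

*2) Pivots.* Begin with a trivial necklace consisting of one path of $G'$. At any stage, let $\mathcal H$ be the space of rewards whose returns vanish on the necklaces chosen so far. By Lemma 2, it is defined by the basic trajectories. Let $\mathcal H_0$ be the space of rewards equivalent to zero, and put $D=\dim\mathcal H-\dim\mathcal H_0$.

Go through the nodes of $G'$ in reverse topological order, imposing flatness on $\mathcal H$ at each. Given flatness at all later nodes, this adds one linear equation at a node of out-degree two and no equation elsewhere. Call a node a *pivot* if the dimension drops there.

By step 1 the final space is $\mathcal H_0$, so there are exactly $D$ pivots. For each pivot $x$, some $\mathbf h_x\in\mathcal H$ is flat at all later nodes but not at $x$.

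*3) Many paths branch only at pivots.* Define $P(\text{sink})=1$. At a pivot, let $P$ be the sum of its values at the heads of the two outgoing arcs. At any other node, let $P$ be the maximum over the outgoing arcs, and keep only one arc attaining it. The pruned graph has $P(\text{source})$ source-to-sink paths and branches only at pivots.

The function $P$ does not increase along any arc of $G'$. Each pivot has an outgoing arc along which $P$ falls by a factor of at least two. One of the $2C$ covering paths contains at least $D/(2C)$ of these arcs, so

$$P(\text{source})\ge2^{D/(2C)}. \tag{6}$$

*4) Many paths force a long necklace.* Call a pair of nodes *ambiguous* if the pruned graph has at least two paths from the first to the second. Let $t$ be the greatest length of a sequence $x_0=\text{source},x_1,\dots,x_t$ in which each consecutive pair is ambiguous. Dynamic programming finds such a sequence.

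Any source-to-sink path of the pruned graph can be encoded as follows. Start with the source as the current node. Follow the path to the first node that forms an ambiguous pair with the current node, record the arc just used, and make its head the current node. Repeat until the sink is reached.

At most $t$ arcs are recorded. They determine the path, since each unrecorded stretch is the only path between its endpoints. Thus $P(\text{source})\le(m+1)^t$, and (6) gives

$$t\ge\frac{D}{2C\log_2(m+1)}.$$

Choose two distinct paths for each pair $(x_{j-1},x_j)$, and finish with a fixed path from $x_t$ to the sink. Their labels form a necklace, which we add to the collection.

*5) Progress.* The two paths of pair $i$ first diverge at a pivot $y_i$. The reward $\mathbf h_{y_i}$ is flat at all later nodes, so $\Delta_j(\mathbf h_{y_i})=0$ for $j>i$. Its return from $y_i$ depends only on the first arc and differs between the two arcs, so $\Delta_i(\mathbf h_{y_i})\ne0$.

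The matrix $(\Delta_j(\mathbf h_{y_i}))_{i,j}$ is therefore triangular with nonzero diagonal, and the new necklace lowers $D$ by at least $t$. Each round multiplies $D$ by at most $1-1/(2C\log_2(m+1))$. Initially $D\le n$, so $D=0$ after $O(C\log^2n)$ rounds. $\square$

### Learning from a Nearly Minimal Number of Scores

**Theorem 3.** *With exact scores on trajectories of its choice, a randomized polynomial-time learner outputs a reward equivalent to $\mathbf w$ with probability at least $1-n^{-2}$. It requests $O(C\log^3n+s\log^2n)$ scores and need not know $s$.*

**Proof:** Run the learner of Theorem 1 while processing the necklaces of Theorem 2 in order. Keep a table of trajectories and their presumed returns, initially empty. For the current necklace, repeat the following round.

1) If the estimate disagrees with the table on some trajectory, score that trajectory. If it is a counterexample, revise the estimate and begin a new round. If it is not, abort.

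2) If the estimate agrees with the whole table, score $\kappa$ independent random trajectories of the current necklace. If one is a counterexample, revise the estimate and begin a new round.

3) If none is, enter the estimated returns of the necklace's basic trajectories in the table, without scoring them. Move to the next necklace.

Every round aborts, supplies a true counterexample, or finishes a necklace. There are therefore $O(C\log^2n+s\log n)$ rounds, which is $O(n\log^2n)$.

Apply Lemma 2 to $\mathbf w-\hat{\mathbf w}$. A round enters a wrong value in the table with probability at most $2^{-\kappa}$. For a suitable $\kappa=O(\log n)$, all entries are correct with probability at least $1-n^{-2}$.

In that event the learner never aborts, and its final estimate is correct on all basic trajectories. By Lemma 2 and Theorem 2, it is equivalent to $\mathbf w$. The rounds use at most $\kappa$ scores each, and Theorem 1 uses $O(s\log^2n)$ more. $\square$

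For example, suppose there is one start state and one state from which the episode can end, and that all states can reach one another. Then $C=1$, and the bound is $O(s\log^2n+\log^3n)$, however slowly the MDP mixes.

The next theorem shows that neither term can be removed on any graph, even with unlimited computation.

**Theorem 4.** *Fix any $G$, $\gamma$, and $1\le s\le d$. Suppose a learner requests at most $q$ exact scores and succeeds with probability at least $2/3$ on every real reward with at most $s$ nonzero entries. Then $q\ge\max\{s,\ 2C/3-1\}$.*

**Proof:** Write $e\preceq e'$ if $e=e'$ or some walk uses $e$ and later $e'$. This is a preorder, and any set of pairwise comparable edges lies on one trajectory. Dilworth's theorem (Dilworth 1950), which equates the minimum chain cover with the maximum antichain, gives $C$ edges no two of which lie on a common trajectory.

Put reward 1 on one of these edges, chosen uniformly. The $C$ possible rewards are pairwise inequivalent. Fix the learner's random choices and answer all its requests with zero. Its trajectories meet at most $q$ of the $C$ edges, and its output is equivalent to at most one of the rewards. It therefore succeeds with probability at most $(q+1)/C$.

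For the other bound, choose $s$ edges whose indicator rewards are linearly independent modulo equivalence. Give them independent standard Gaussian rewards. Each score is a linear function of these rewards. After fewer than $s$ scores, the posterior is a nondegenerate Gaussian on an affine space of positive dimension. Distinct points of that space are inequivalent, so the learner succeeds with probability zero. $\square$

### Trajectories Chosen in Advance

The additive bound of Theorem 3 depends on adaptivity.

**Theorem 5.** *Let $G$ be acyclic, $\gamma=1$, and scores exact. Given $s$, one can draw a list of $O(sC\log^3n)$ trajectories in polynomial time such that, with probability at least $2/3$, every $s$-sparse reward can be recovered up to equivalence from their scores in polynomial time. For every $s$ and even $C$, there is such a graph on which any non-adaptive learner with success probability $2/3$ needs $sC/3$ scores.*

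**Proof:** In this case the return of a necklace trajectory is the base return plus the sum of $\Delta_j(\mathbf w)$ over the switched pairs. Different pairs share no edge, so at most $s$ of the $\Delta_j(\mathbf w)$ are nonzero.

We use a standard result. With probability at least $2/3$, a random sign matrix with $n$ columns and $O(s\log n)$ rows allows every $s$-sparse vector to be recovered by $L_1$ minimization (Candès and Tao 2005; Baraniuk et al. 2008). Each signed sum of the $\Delta_j$ is the difference of two scores. Use one such matrix on every necklace of Theorem 2, and also score each base trajectory. This gives the returns of all basic trajectories, and any reward that fits them is equivalent to $\mathbf w$.

For the lower bound, take $C/2$ parallel branches, each a chain of $s$ pairs of parallel edges. Choose a branch uniformly and put independent Gaussian rewards on one edge of each of its pairs. As in Theorem 4, success requires $s$ listed trajectories in that branch. A list of $q$ trajectories thus succeeds with probability at most $2q/(sC)$. $\square$

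### Learning from Noisy Scores

We now allow each score to differ from the true return by an arbitrary amount of at most $\delta$, as Burchfiel, Tomasi, and Parr (2016) do. The number of scores we obtain is larger than in Theorem 3.

**Theorem 6.** *Let $G$ be acyclic with trajectories of at most $H$ edges, let $\gamma=1$, and let $\delta$ be known. A randomized polynomial-time learner requests $O(sC\log^2n)$ scores and, with probability at least $1-n^{-2}$, outputs $\hat{\mathbf w}$ with*

$$\max_\tau|f_{\hat{\mathbf w}}(\tau)-f(\tau)|=O(\delta H^2\log n).$$

*A policy that is optimal for $\hat{\mathbf w}$ is then suboptimal by at most twice this amount.*

**Proof:** Run the learner of Theorem 1 on the observed scores. For $\gamma=1$, its rows form the incidence matrix of a bipartite graph, which is totally unimodular. The coefficients in (2) therefore lie in $\{0,\pm1\}$. A prediction whose witness set has only unrewarded edges and clean pieces errs by at most $\ell\delta$.

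Put $c=2\ell+2$. Call a trajectory a counterexample only if its observed score differs from the estimate by more than $cH\delta$. In step 4, use the observed errors $\tilde E_j$, with $\tilde E_0=0$. Binary search finds $j$ with

$$|\tilde E_{j-1}|\le c(j-1)\delta\quad\text{and}\quad|\tilde E_j|>cj\delta.$$

By (5), $|w'_{e_j}-\hat w_{e_j}|>2\ell\delta$. By (4), some probe's prediction errs by more than $\ell\delta$. The counting in step 6 therefore applies unchanged.

To find counterexamples, compute a cover by $C$ trajectories, which is a minimum-flow problem. Consider the random trajectory that leaves each vertex along an edge chosen in proportion to the number of covering trajectories using it. It uses each edge with probability at least $1/C$. For each new estimate, score $O(C\log n)$ fresh such trajectories, and stop if none is a counterexample. This uses $O(sC\log^2n)$ scores in total.

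Put $\eta=(cH+1)\delta$. By a union bound over the estimates, with probability at least $1-n^{-2}$ the final error $\mathbf h=\mathbf w-\hat{\mathbf w}$ satisfies

$$\Pr_\tau\big[\,|f_{\mathbf h}(\tau)|>\eta\,\big]<\frac1{4C}. \tag{7}$$

Given a visit to $v$, let $a(v)$ and $b(v)$ be medians of the $\mathbf h$-returns before and after $v$. Given that the edge $e=(u,v)$ is used, the portions before $u$ and after $v$ are independent. Both returns are at least their medians with probability at least $1/4$, and both are at most their medians with probability at least $1/4$. The same holds for the two portions at a vertex. So (7) implies

$$|a(u)+h_e+b(v)|\le\eta\quad\text{and}\quad|a(v)+b(v)|\le\eta$$

for all edges and vertices. Sum the first expression over the edges of any trajectory and subtract the second over its interior vertices. Since $a(o)=b(z)=0$, this gives $|f_{\mathbf h}(\tau)|\le2H\eta$. $\square$

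## Discussion and Conclusions

For sparse tabular rewards, exact scores, and freely chosen trajectories, the cost of learning from a judge is, up to polylogarithmic factors, the cost of covering the MDP once plus the number of rewarded transitions. This holds on each transition graph individually and is achieved in polynomial time. It is consistent with the hardness theorem of Burchfiel, Tomasi, and Parr, because our learner never has to hit a prescribed feature vector.

Three limitations remain. Sparsity is measured in transitions, so the results do not cover arbitrary dictionaries of dense features. The learner must be able to present specific trajectories, which requires a simulator when the dynamics are stochastic. Finally, under scoring noise we prove a bound of order $sC$, up to logarithms, and only in the finite-horizon case. Whether about $C+s$ noisy scores suffice with polynomial error amplification is open.
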